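# Worst-case slowdown of the alternating CQ-algorithm with three or more blocks, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The blocks of a split equality problem can be updated simultaneously or alternately. We compare the two choices for consistent problems with $m$ blocks, operators of norm at most one, a starting point within distance one of the solution set, and unrestricted dimension. The simultaneous projected Landweber algorithm reaches residual $\varepsilon$ within $\lceil m\varepsilon^{-2}\rceil$ iterations. We first prove that, for fixed $m$ and a constant step $\rho\in(0,2)$, the worst-case number of sweeps of the alternating CQ-algorithm lies between $\varepsilon^{-1-\sqrt{1+\kappa^2/2}+o(1)}$ and $O(\varepsilon^{-1-\sqrt{1+\kappa^2}})$ as $\varepsilon\to0$, where $\kappa=\frac{\rho}{2-\rho}\cot\frac{\pi}{m}$. Thus the exponent exceeds $2$ whenever $m\ge3$, and for a fixed step it grows linearly with $m$. Next, we show that one correction after each sweep restores weak convergence and an $O(m^2\varepsilon^{-2})$ bound. Finally, for every sufficiently large $m$, we construct a nonnegative least squares problem with $m$ unit columns, one of which is the right-hand side, on which exact cyclic coordinate descent started at zero needs more than $2^{\sqrt m/400}$ sweeps to halve the residual.

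**MSC:** 90C25; 90C60; 65K05; 47J25

**Keywords:** split equality problem; alternating CQ-algorithm; cyclic coordinate descent; linear inverse problem; Dykstra's algorithm

## 1 Introduction

Let $m\ge2$, and let $H_0,H_1,\dots,H_m$ be real Hilbert spaces. For $1\le i\le m$, let $C_i\subset H_i$ be nonempty, closed, and convex, with metric projection $P_{C_i}$, and let $A_i:H_i\to H_0$ be linear with adjoint $A_i^*$. Throughout the paper we assume $\|A_i\|\le1$, which can be arranged by rescaling the blocks. On the Hilbert product $H:=H_1\times\dots\times H_m$, put $C:=C_1\times\dots\times C_m$ and $Ax:=\sum_iA_ix_i$. For $b\in H_0$, the split equality problem with $m$ blocks is

$$\text{(SEP)}\qquad\text{Find }\bar x\in C\text{ such that }A_1\bar x_1+\dots+A_m\bar x_m=b.$$

We write $\Omega$ for its solution set and call $\|Ax-b\|$ the residual. Moudafi [1] studied the case $m=2$, $b=0$ and introduced the alternating CQ-algorithm. With $m$ blocks and a constant step $\rho\in(0,2)$, one *sweep* of this algorithm is

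$$\text{(ACQA)}\qquad x_i^{n+1}:=P_{C_i}\Big(x_i^n-\rho A_i^*\Big(\sum_{j<i}A_jx_j^{n+1}+\sum_{j\ge i}A_jx_j^n-b\Big)\Big),\quad i=1,\dots,m.$$

Its simultaneous counterpart is the projected Landweber algorithm of Byrne and Moudafi [2], which we take with step $1/m$:

$$\text{(PLA)}\qquad x_i^{n+1}:=P_{C_i}\big(x_i^n-\tfrac1mA_i^*(Ax^n-b)\big),\quad i=1,\dots,m.$$

If $\Omega\neq\emptyset$, then the standard estimate for the projected gradient method [3, Theorem 3.1] shows that (PLA) satisfies

$$\|Ax^n-b\|^2\le\frac{m\operatorname{dist}(x^0,\Omega)^2}{n}.\tag{1.1}$$

Chuang and Du [4] called for more algorithms of the alternating type. For two blocks, they added a correction step to both schemes, proved weak convergence, and compared the four methods numerically. Other alternating variants appear in [5]. Their work suggests two questions. Is the alternating order as efficient as the simultaneous one? And what is gained by the correction?

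Since (ACQA) is a cyclic block coordinate method, the known $O(1/n)$ estimates for such methods [6, 7] seem to answer the first question. However, these estimates involve the size of a sublevel set instead of $\operatorname{dist}(x^0,\Omega)$, and that size may be infinite. Bounds in terms of the initial distance are known under an isotonicity assumption [8] and for randomly chosen blocks [9], and they have been explored numerically in [10]. The linear rates for polyhedral problems [11, 12] depend on the conditioning of the instance. As for lower bounds, Sun and Ye [13] found a gap of order $m^2$ between cyclic and randomized coordinate descent for unconstrained quadratics.

The closest results concern closed subspaces $C_i$ with $A_i=I$ and $\rho=1$, where the residual vectors are generated by cyclic projections. For this case, Borodin and Kopecká [14] proved a polynomial rate whose exponent deteriorates with $m$. Reich and Zalas [15] then showed that the residual is $O(n^{-1/2})$ for every $m$. One might expect the same for convex sets.

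In this paper, we show that for convex sets the deterioration is real. It is governed by the number

$$\kappa:=\frac{\rho}{2-\rho}\cot\frac\pi m,\tag{1.2}$$

which vanishes exactly when $m=2$. Let $N(\varepsilon)$ be the least $n\ge1$ such that (ACQA) has residual at most $\varepsilon$ after $n$ sweeps, for every problem with $\operatorname{dist}(x^0,\Omega)\le1$ and in every dimension. For fixed $m\ge3$ and $\rho\in(0,2)$, we prove

$$1+\sqrt{1+\kappa^2/2}\ \le\ \liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ \le\ 1+\sqrt{1+\kappa^2}.\tag{1.3}$$

Hence, however small the step is, (1.1) fails for (ACQA) even if the factor $m$ is replaced by an arbitrary function of $m$ and $\rho$. We do not determine the exact exponent in (1.3). Next, we show that a correction modelled on [4] restores the exponent $2$. In the applications, we give a superpolynomial lower bound for coordinate descent on a finite linear system with sign constraints, and we obtain a rate for Dykstra's algorithm when multipliers exist.

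## 2 Main results

We begin with two standard facts.

**Lemma 2.1** [16] *In a real Hilbert space, the following hold.*

(i) *For a proper lower semicontinuous convex function $g$, the map $\operatorname{prox}_{\rho g}$ is nonexpansive, and $u=\operatorname{prox}_{\rho g}x$ if and only if $g(u)+\rho^{-1}\langle u-x,u-y\rangle\le g(y)$ for all $y$. If $g$ is the indicator function of a set, this map is the metric projection.*

(ii) *Suppose that $\|x^n-z\|$ is nonincreasing for every $z$ in a nonempty set $Z$, and that all weak sequential cluster points of $\{x^n\}$ lie in $Z$. Then $\{x^n\}$ converges weakly to a point of $Z$.*

Define $M:H\to H$, $B:H\to H_0$, and an inner product on $H$ by

$$(Mv)_i:=\frac{v_i}\rho+A_i^*\sum_{j<i}A_jv_j,\qquad Bv:=\sum_i\frac{2i-m-1}{2m}A_iv_i,$$

$$\langle v,z\rangle_S:=\frac1\rho\langle v,z\rangle-\frac12\sum_i\langle A_iv_i,A_iz_i\rangle.$$

Then $(\frac1\rho-\frac12)\|v\|^2\le\|v\|_S^2\le\frac1\rho\|v\|^2$. The next lemma explains the number $\kappa$.

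**Lemma 2.2** *There is an operator $J$ on $H$, skew-adjoint and of norm at most $\kappa$ with respect to $\langle\cdot,\cdot\rangle_S$, such that*

$$\langle Mv,z\rangle=\langle(I+J)v,z\rangle_S+\tfrac12\langle Av,Az\rangle+\langle Av,Bz\rangle-\langle Bv,Az\rangle\tag{2.1}$$

*for all $v,z\in H$. In particular,*

$$\langle Mv,v\rangle=\|v\|_S^2+\tfrac12\|Av\|^2.\tag{2.2}$$

*Proof* On $H_0^m$, consider the skew form $\omega(p,q):=\frac12\sum_{i,j}\operatorname{sgn}(i-j)\langle p_j,q_i\rangle$. With $p_i:=A_iv_i$ and $q_i:=A_iz_i$, we have

$$\langle Mv,z\rangle=\langle v,z\rangle_S+\tfrac12\langle Av,Az\rangle+\omega(p,q).$$

Let $\Pi$ subtract from each entry of an $m$-tuple the mean of its entries. Since $\sum_j\operatorname{sgn}(i-j)=2i-m-1$,

$$\omega(p,q)=\omega(\Pi p,\Pi q)+\langle Av,Bz\rangle-\langle Bv,Az\rangle.$$

If $\zeta^m=1$ and $\zeta\ne1$, then

$$\sum_j\operatorname{sgn}(i-j)\zeta^j=\frac{\zeta+1}{\zeta-1}\zeta^i-\frac{2\zeta}{\zeta-1}.$$

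So the matrix $\Pi(\operatorname{sgn}(i-j))\Pi$ is diagonal in the Fourier basis and has norm $\cot(\pi/m)$. Hence

$$|\omega(\Pi p,\Pi q)|\le\tfrac12\cot(\pi/m)\|v\|\|z\|\le\kappa\|v\|_S\|z\|_S.$$

It remains to define $J$ by $\langle Jv,z\rangle_S:=\omega(\Pi p,\Pi q)$. □

### 2.1 An upper bound for the alternating CQ-algorithm

With a view to Section 3.2, we allow general convex terms in this subsection. Let $g_i:H_i\to(-\infty,\infty]$ be proper, lower semicontinuous, and convex. Put $g(x):=\sum_ig_i(x_i)$ and $F(x):=g(x)+\frac12\|Ax-b\|^2$.

**Algorithm 2.1** Choose $x^0\in H$ and $\rho\in(0,2)$, and run (ACQA) with $\operatorname{prox}_{\rho g_i}$ in place of $P_{C_i}$.

**Theorem 2.1** *Let $s:=\sqrt{1+\kappa^2}$. There is a constant $c$, depending only on $m$ and $\rho$, such that the following hold for all $n\ge1$.*

(i) *If $\bar x$ minimizes $F$, then Algorithm 2.1 satisfies*

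$$\tfrac12\|Ax^n-A\bar x\|^2\le F(x^n)-F(\bar x)\le c\|x^0-\bar x\|^2n^{-1/s}.$$

(ii) *If $\bar x\in\Omega$, then (ACQA) satisfies*

$$\|Ax^n-b\|\le c\|x^0-\bar x\|\,n^{-\frac1{1+s}},\qquad\|x^n-\bar x\|\le c\|x^0-\bar x\|\,n^{\frac12-\frac1{1+s}}.$$

*Proof* In case (ii), let $g_i$ be the indicator function of $C_i$. In both cases, translate by $\bar x$, replace $b$ by $0$, and replace $g_i$ by

$$z\mapsto g_i(\bar x_i+z)-g_i(\bar x_i)+\langle A_i^*(A\bar x-b),z\rangle.$$

This changes neither the translated iterates nor $F-F(\bar x)$. By the optimality of $\bar x$, we may therefore assume that $\bar x=0$, $b=0$, and $g_i\ge0=g_i(0)$. The first inequality in (i) follows.

Write $r_n:=Ax^n$, $F_n:=F(x^n)$, and $\Delta:=x^{n+1}-x^n$. Below, $c$ denotes varying constants that depend only on $m$ and $\rho$. Summing Lemma 2.1(i) over the blocks gives

$$g(x^{n+1})+\langle M\Delta+A^*r_n,x^{n+1}-y\rangle\le g(y),\qquad y\in H.\tag{2.3}$$

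Taking $y=x^n$ and using (2.2), we get

$$F_{n+1}\le F_n-\|\Delta\|_S^2,\qquad n\ge1.\tag{2.4}$$

Set $p:=1$ in case (i) and $p:=2$ in case (ii). In both cases, $g(x^{n+1})+\|r_{n+1}\|^2\ge pF_{n+1}$. With $h_n:=\langle r_n,Bx^n\rangle$, we also have

$$\langle A\Delta,Bx^{n+1}\rangle=h_{n+1}-h_n-\langle r_n,B\Delta\rangle,\qquad r_n=r_{n+1}-A\Delta.$$

Hence (2.3) with $y=0$, together with (2.1), yields

$$\langle(I+J)\Delta,x^{n+1}\rangle_S+pF_{n+1}+h_{n+1}-h_n\le c\|\Delta\|_S\big(\|r_{n+1}\|+\|\Delta\|_S\big).\tag{2.5}$$

Next, put $\mu:=s-1+p\ge1$, $\gamma:=(s-1)/\mu$, and

$$W_n:=\frac s2\|x^n\|_S^2+\mu nF_n,\qquad V_n:=W_n+h_n.$$

Then

$$\|x^n\|_S^2\le2W_n,\qquad\|r_n\|^2\le2W_n/n,\qquad|h_n|\le cn^{-1/2}W_n.\tag{2.6}$$

Since $J$ is skew-adjoint,

$$\|((s-1)I-J)\Delta\|_S^2\le\big((s-1)^2+\kappa^2\big)\|\Delta\|_S^2=2s(s-1)\|\Delta\|_S^2.$$

By (2.4), (2.5), and (2.6), there is $n_0=n_0(m,\rho)$ such that, for $n\ge n_0$,

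$$\begin{aligned}
V_{n+1}-V_n&\le s\langle\Delta,x^{n+1}\rangle_S+\mu F_{n+1}-\mu n\|\Delta\|_S^2+h_{n+1}-h_n\\
&\le(s-1)F_{n+1}+\Big(\sqrt{2s(s-1)}\,\|x^{n+1}\|_S+c\|r_{n+1}\|\Big)\|\Delta\|_S-(\mu n-c)\|\Delta\|_S^2\\
&\le(s-1)F_{n+1}+\frac{\big(\sqrt{2s(s-1)}\,\|x^{n+1}\|_S+c\|r_{n+1}\|\big)^2}{4(\mu n-c)}\\
&\le\Big(\frac\gamma n+cn^{-3/2}\Big)W_{n+1}.
\end{aligned}$$

After enlarging $n_0$, the last estimate in (2.6) gives $W_n/2\le V_n\le2W_n$ and

$$V_{n+1}\le\Big(1+\frac\gamma n+cn^{-3/2}\Big)V_n,\qquad n\ge n_0.$$

Thus $W_n\le cn^\gamma W_{n_0}$ for $n\ge n_0$.

The proximal maps are nonexpansive and fix $0$, so $\|x^n\|\le c\|x^0\|$ for $n\le n_0$. Then (2.3) with $y=0$ gives $F_n\le c\|x^0\|^2$ for $1\le n\le n_0$. Consequently, $W_n\le cn^\gamma\|x^0\|^2$ for all $n\ge1$. Since $1-\gamma=p/(s-1+p)$, both assertions follow. □

### 2.2 A lower bound for three or more blocks

In this subsection $m\ge3$, so $\kappa>0$. Put

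$$\alpha_0:=\frac1{1+\sqrt{1+\kappa^2/2}}\in\Big(0,\frac12\Big).$$

We will prescribe an orbit and then check that convex sets with the required normal vectors exist. This way of building examples is familiar from convex interpolation [17]. The orbit is asymptotically self-similar, so the check reduces to a function of one variable.

For $\alpha\in[\alpha_0,\frac12)$, set

$$\beta:=\frac12-\alpha,\qquad\sigma:=\frac{\kappa\alpha}4,\qquad a:=\frac{\beta^2+2\sigma^2}\alpha,\qquad f(u):=\frac{1+\kappa\sigma u}{1+\sigma^2u^2},$$

$$\Phi(u):=ae^{-\alpha u}+e^{\beta u}\big(\beta f(u)-f'(u)\big),\qquad\Psi(u):=e^{-\alpha u}+\frac{e^{\beta u}}{1+|u|}.$$

**Lemma 2.3** *If $\alpha>\alpha_0$ is sufficiently close to $\alpha_0$, then there are $\delta,c_0>0$ such that*

(i) *$\Phi(0)<0$, $\Phi'(0)=0$, and $\Phi''(u)\ge c_0$ for $|u|\le\delta$;*

(ii) *$\Phi(u)\ge c_0\Psi(u)$ for $|u|\ge\delta$.*

*Proof* We have $f(0)=1$, $f'(0)=\kappa\sigma$, and $f''(0)=-2\sigma^2$. Hence

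$$\Phi'(0)=-a\alpha+\beta^2+2\sigma^2=0,\qquad\alpha\Phi(0)=\frac\beta2-2\sigma^2=\frac{2-4\alpha-\kappa^2\alpha^2}8.$$

The last expression vanishes at $\alpha_0$ and is negative for $\alpha>\alpha_0$.

First let $\alpha=\alpha_0$, so that $\beta=4\sigma^2$. With $y:=\sigma u$, differentiation gives

$$\big(e^{\alpha u}\Phi(u)\big)'=-e^{u/2}\big(f''+\alpha f'-2\sigma^2f\big)=\frac{2\sigma^2e^{u/2}\,y\,Q(y)}{(1+y^2)^3},$$

where

$$Q(y)=y^2\Big(\kappa y^2+3y+\frac4\kappa\Big)+\Big(\kappa y^2-y+\frac4\kappa\Big)+4\kappa.$$

Both quadratics in parentheses have negative discriminant, so $Q>0$. Therefore $\Phi''(0)>0$, and $\Phi(u)>0$ for $u\ne0$.

Choose $\delta$ such that $\Phi''>0$ on $[-\delta,\delta]$. The ratio $\Phi/\Psi$ tends to $a$ as $u\to-\infty$ and to $\beta\kappa/\sigma$ as $u\to\infty$, uniformly for $\alpha$ near $\alpha_0$. By continuity on compact sets, the positive lower bounds for $\Phi''$ on $[-\delta,\delta]$ and for $\Phi/\Psi$ on $\{|u|\ge\delta\}$ persist for $\alpha$ near $\alpha_0$. □

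**Theorem 2.2** *Let $m\ge3$ and $\rho\in(0,2)$, and let $\alpha>\alpha_0$ be sufficiently close to $\alpha_0$. Take $H_0=\dots=H_m=\ell^2$, $A_i=I$, and $b=0$. Then there are closed convex sets $C_i\ni0$ and a point $x^0\in C$ such that, for (ACQA), both*

$$n^{\alpha}\|Ax^n-b\|\qquad\text{and}\qquad n^{\alpha-1/2}\|x^n\|$$

*converge to finite positive limits.*

*Proof* *Step 1: the orbit.* Let $\mathcal H$ be the complex space $L^2((0,\infty),e^{-\xi}d\xi)$, with inner product $(\cdot,\cdot)$ linear in its first argument. We identify $\ell^2$ with the real Hilbert space $\mathcal H\times\mathbb R$. For $t>0$, define $w(t)\in\mathcal H$ by $w(t)(\xi):=t^{\beta+\mathrm i\sigma\xi}$. In this proof, $t$ and $s$ denote positive variables, and $u:=\log(s/t)$. Then

$$\Gamma(t,s):=(w(s),w(t))=\frac{(st)^\beta}{1-\mathrm i\sigma u},\qquad|\partial_t^j\partial_s^l\Gamma(t,s)|\le c_{jl}\frac{t^{\beta-j}s^{\beta-l}}{1+|u|}\quad(j,l\ge0).\tag{2.7}$$

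Put $\zeta:=e^{-2\pi\mathrm i/m}$, $\Lambda:=|\zeta-1|^2(\frac1\rho-\frac12)$, and $\tau_0:=\sqrt{\Lambda a/m}$. For a real number $d$ to be chosen later, let

$$U(t):=\zeta w(t+\tfrac1m)-w(t),\qquad\tau(t):=\tau_0t^{-\alpha}\Big(1+\frac dt\Big),\qquad X_k:=\big(\zeta^kU(\tfrac km),\tau(\tfrac km)\big).$$

For $t=k/m$, telescoping gives

$$R_k:=\sum_{j=k-m}^{k-1}X_j=\Big(\zeta^k\big(w(t)-w(t-1)\big),\ \sum_{j=1}^m\tau(t-\tfrac jm)\Big).\tag{2.8}$$

Therefore $Y_k:=\rho^{-1}(X_k-X_{k-m})+R_k$ equals $(\zeta^kG(t),p(t))$, where

$$G(t):=\frac{U(t)-U(t-1)}\rho+w(t)-w(t-1),\qquad p(t):=\frac{\tau(t)-\tau(t-1)}\rho+\sum_{j=1}^m\tau(t-\tfrac jm).$$

If $l\equiv k\pmod m$ and $s=l/m$, then

$$\langle Y_k,X_l\rangle=E(t,s):=\operatorname{Re}(U(s),G(t))+p(t)\tau(s).$$

We claim that $d$ and an integer $t_0\ge2$ can be chosen so that

$$E(t,t)<0\quad\text{and}\quad E(t,s)\ge E(t,t)\qquad\text{whenever }t,s\ge t_0,\ s-t\in\mathbb Z.\tag{2.9}$$

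*Step 2: the leading term.* Write the unit differences in $G$ as integrals of derivatives. Then $(U(s),G(t))$ is a fixed linear combination of averages of $\partial_t\Gamma(t+t',s+s')$ over shifts with $|t'|,|s'|\le1$. Dropping the shifts replaces $U(s)$ by $(\zeta-1)w(s)$ and $G(t)$ by

$$(\zeta-1)\Big(\frac1\rho+\frac1{\zeta-1}\Big)w'(t)=(\zeta-1)\Big(\frac1\rho-\frac12\Big)(1+\mathrm i\kappa)w'(t).$$

Here we used $\frac1{\zeta-1}=-\frac12+\frac{\mathrm i}2\cot\frac\pi m$. Since $\operatorname{Re}[(1-\mathrm i\kappa)\Gamma]=(st)^\beta f(u)$, the leading term of $\operatorname{Re}(U(s),G(t))$ is

$$\Lambda\,\partial_t\big[(st)^\beta f(u)\big]=\Lambda t^{-2\alpha}e^{\beta u}\big(\beta f(u)-f'(u)\big).$$

The leading term of $p(t)\tau(s)$ is $\Lambda at^{-2\alpha}e^{-\alpha u}$. Put $\Phi_t(u):=\Lambda^{-1}t^{2\alpha}E(t,te^u)$. For fixed $d$, the mean value theorem and (2.7) give

$$|\Phi_t(u)-\Phi(u)|\le c\Big(\frac1t+\frac1s\Big)\Psi(u),\qquad t,s\ge2.\tag{2.10}$$

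*Step 3: proof of (2.9).* Take $\delta$ and $c_0$ from Lemma 2.3. Expand one order further in the shifts. The new terms of $E$ are homogeneous of degree $-2\alpha-1$ in $(t,s)$, and (2.7) controls the remainder together with its derivatives in $s$. Thus

$$\Phi_t(u)=\Phi(u)+\frac1t\Big(\Theta(u)+ad\,e^{-\alpha u}(1+e^{-u})\Big)+O(t^{-2})\quad\text{in }C^2([-\delta,\delta]),$$

where $\Theta$ is smooth and independent of $t$ and $d$. Choose

$$d:=\frac{\Theta'(0)}{a(2\alpha+1)}.$$

Then $\Phi_t'(0)=O(t^{-2})$. For large $t$ we also have $\Phi_t(0)<0$ and $\Phi_t''\ge c_0/2$ on $[-\delta,\delta]$. Hence

$$\Phi_t(u)-\Phi_t(0)\ge\frac{c_0}4u^2-\frac c{t^2}|u|,\qquad|u|\le\delta.$$

If $s-t$ is a nonzero integer, then $|u|\ge1/(2t)$, so the right-hand side is positive for large $t$. If $|u|\ge\delta$, then (2.10) and Lemma 2.3(ii) give $\Phi_t(u)>0>\Phi_t(0)$ once $t$ and $s$ are large. This proves (2.9).

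*Step 4: the sets.* Define

$$x_i^n:=X_{m(t_0+n)+i-1},\qquad C_i:=\overline{\operatorname{conv}}\big(\{0\}\cup\{x_i^n:n\ge0\}\big).$$

Let $k$ be the index of $x_i^{n+1}$. By (2.9), $\langle Y_k,y-X_k\rangle\ge0$ for $y=0$ and for every $y=x_i^l$, and hence for all $y\in C_i$. By Lemma 2.1(i),

$$X_k=P_{C_i}(X_{k-m}-\rho R_k),$$

which is exactly the update in (ACQA). Finally, (2.8) and $\|w'(t)\|=O(t^{-\alpha-1/2})$ give $\|Ax^n\|\sim m\tau_0n^{-\alpha}$, while $\|x^n\|\sim\sqrt m\,|\zeta-1|\,n^{1/2-\alpha}$. □

**Corollary 2.1** *For $m\ge3$ and $\rho\in(0,2)$, the inequalities (1.3) hold, and $N(\varepsilon)=O(\varepsilon^{-1-\sqrt{1+\kappa^2}})$. They remain true if $N(\varepsilon)$ is defined using only polytopes in spaces of arbitrary finite dimension, with $A_i=I$ and $b=0$.*

*Proof* The upper bound follows from Theorem 2.1(ii). For the lower bound, rescale the example of Theorem 2.2 so that $\|x^0\|=1$. Its residual is nonincreasing by (2.4), so it is at least $c'n^{-\alpha}$ for some $c'>0$ and all $n\ge1$. Thus $N(\varepsilon)\ge(c'/\varepsilon)^{1/\alpha}$, and we let $\alpha\downarrow\alpha_0$. The first $n$ sweeps are unchanged if $C_i$ is replaced by $\operatorname{conv}\{0,x_i^0,\dots,x_i^n\}$, and these polytopes span a finite-dimensional space. □

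### 2.3 A hybrid alternating CQ-algorithm

We now add a correction after each sweep. The form of the algorithm is that of [4, Algorithm 2.2], but the direction and the step length are changed so that every $\rho\in(0,2)$ is allowed. The argument is the projection and contraction argument of He [18]. Corrections of Gauss–Seidel sweeps are also used for multiplier methods [19].

**Algorithm 2.2** Choose $x^0\in H$ and $\rho\in(0,2)$.

Step 1. Let $u^n$ be the result of one sweep of (ACQA) from $x^n$.

Step 2. If $u^n=x^n$, stop.

Step 3. Compute

$$\begin{cases}
D_n:=M(x^n-u^n),\\
\varphi_n:=\|x^n-u^n\|_S^2+\frac12\|Ax^n-b\|^2+\frac12\|Au^n-b\|^2,\\
x^{n+1}:=P_C\big(x^n-\varphi_n\|D_n\|^{-2}D_n\big),
\end{cases}$$

and return to Step 1 with $n+1$ in place of $n$.

**Theorem 2.3** *Let $\Omega\ne\emptyset$. If Algorithm 2.2 stops, then $x^n\in\Omega$. Otherwise $\{x^n\}$ converges weakly to a point of $\Omega$, and*

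$$\min_{0\le k<n}\|Au^k-b\|^2\le\frac{4(1+m\rho)^2}{\rho(2-\rho)}\cdot\frac{\operatorname{dist}(x^0,\Omega)^2}n,\qquad n\ge1.$$

*Proof* Take $\bar x\in\Omega$. By Lemma 2.1(i),

$$\langle D_n,u^n-\bar x\rangle\ge\langle Ax^n-b,Au^n-b\rangle.$$

Adding (2.2) with $v=x^n-u^n$, we get $\langle D_n,x^n-\bar x\rangle\ge\varphi_n$. If $u^n=x^n$, this forces $\varphi_n=0$, so $x^n\in\Omega$. Otherwise $D_n\ne0$ by (2.2), and $\|M\|\le\frac1\rho+m$ gives

$$\frac{\varphi_n}{\|D_n\|^2}\ge\lambda:=\frac{\rho(2-\rho)}{2(1+m\rho)^2}.$$

Therefore

$$\|x^{n+1}-\bar x\|^2\le\|x^n-\bar x\|^2-\frac{\varphi_n^2}{\|D_n\|^2}\le\|x^n-\bar x\|^2-\lambda\varphi_n.$$

Summation proves the stated estimate and shows that $Ax^n\to b$. Since $x^n\in C$ for $n\ge1$, all weak sequential cluster points lie in $\Omega$, and Lemma 2.1(ii) applies. □

## 3 Applications

### 3.1 The linear inverse problem with sign constraints

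Let $A$ be a real matrix with unit columns $a_1,\dots,a_m$. We consider

$$\text{(IV)}\qquad\text{Find }\bar x\in[0,\infty)^m\text{ such that }A\bar x=b.$$

This is (SEP) with $H_i=\mathbb R$ and $C_i=[0,\infty)$. For $\rho=1$, (ACQA) becomes exact cyclic coordinate descent for nonnegative least squares.

**Algorithm 3.1** Start from $x=0$. In each sweep, for $i=1,\dots,m$, replace $x_i$ by $\max\{0,x_i-\langle a_i,Ax-b\rangle\}$.

The dimension in Corollary 2.1 is allowed to grow with the number of sweeps. The following separate construction shows a superpolynomial slowdown with scalar blocks, few rows, and fixed accuracy. It moves a vector with little loss of norm by many nearby projections, a known device; see, for example, [20]. Nearly parallel columns also occur in [13]. Here the sign constraints prevent the residual from returning to the coordinates in which it could be reduced quickly.

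**Theorem 3.1** *For every sufficiently large $m$, there is a matrix $A$ with $m$ unit columns and at most $\sqrt m$ rows, and a vector $b$ equal to one of these columns, such that the result $x^n$ of $n$ sweeps of Algorithm 3.1 satisfies*

$$\|Ax^n-b\|\ge\frac{\sqrt3}2\|Ax^0-b\|\qquad\text{for all }n\le2^{\sqrt m/400}.$$

*Proof* Let $K$ be a large integer, and let $e_0,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+2}$. Put

$$b:=-e_1,\qquad q:=2^{-8},\qquad\theta_k:=q^{k+4}\ \ (k\ge0),\qquad L:=2^{20}K.$$

We follow the vector $r:=Ax-b$, whose coordinates are $r_0,\dots,r_{K+1}$. Initially $r=e_1$, and no update increases $\|r\|$.

*Step 1: arcs.* Two consecutive columns $a,-a$ act on $r$ as the orthogonal projection onto $a^\perp$. Indeed, the first update leaves $\langle a,r\rangle\ge0$, and the second then makes it zero.

Divide a great-circle arc of length $\phi\le\pi/2$ from $z_0$ to $z_L$ into $L$ equal parts at $z_1,\dots,z_{L-1}$. To this arc we attach the columns $z_1,-z_1,\dots,z_L,-z_L$. They fix the vectors orthogonal to the plane of the arc, and they send the unit tangent at $z_0$ to $\cos^L(\phi/L)$ times the unit tangent at $z_L$. Thus their action on $z_0^\perp$ is a contraction into $z_L^\perp$ that differs in norm from parallel transport by at most $\phi^2/(2L)$.

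*Step 2: loops.* For $1\le k\le K$, define $\delta_k\in(0,\pi/4)$ by $\tan^2(\delta_k/2)=\tan(\theta_k/2)$. Then $\delta_k^2\le4\theta_k$. The right spherical triangle with vertices

$$e_0,\qquad e_0\cos\delta_k+e_k\sin\delta_k,\qquad e_0\cos\delta_k+e_{k+1}\sin\delta_k$$

has area $\theta_k$, legs of length $\delta_k$, and a third side of length at most $2\delta_k$. By the Gauss–Bonnet formula, parallel transport around it, starting at $e_0$, is a rotation $O_k$ of $\operatorname{span}\{e_k,e_{k+1}\}$ through the angle $\theta_k$. Orient the triangle so that $e_k$ turns toward $e_{k+1}$.

*Loop $k$* is the list of columns attached to these three arcs. At the beginning of loop 1, we also insert the arcs from $e_0$ to $e_1$ and back. Their transports cancel, and they make $b$ a column.

If $r_0=0$ before loop $k$, then its only net effect is to apply a contraction $T_k$ to $(r_k,r_{k+1})$. By Step 1, $\|T_k-O_k\|\le\eta_k\theta_k$, where $\eta_k:=12/L$ for $k\ge2$ and $\eta_1:=12/L+3/(L\theta_1)$. For large $K$,

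$$\sum_{k=1}^K\eta_k\le q^2.\tag{3.1}$$

In particular,

$$T_k=\begin{pmatrix}t_{11}&-t_{12}\\t_{21}&t_{22}\end{pmatrix},\qquad t_{11},t_{22}\in[1-\theta_{k+1},1],\qquad t_{12},t_{21}\in[\theta_k/2,2\theta_k].\tag{3.2}$$

*Step 3: gates.* *Gate $k$* is a single further column $e_k$, whose variable we denote by $\xi_k\ge0$. The columns of $A$ are ordered as

$$\text{loop }1,\ \text{gate }1,\ \text{loop }2,\ \text{gate }2,\ \dots,\ \text{loop }K,\ \text{gate }K.$$

Gate $k$ replaces $r_k$ by $\max\{r_k-\xi_k,0\}$. It preserves $r_k-\xi_k$, does not increase $|r_k|$, and leaves $r_k\xi_k=0$. By (3.2) and induction, $r_0=0$ and all $r_j\ge0$ at the beginning of every loop.

Loop $k$ lowers $\|r\|^2$ by at most $2\eta_k\theta_k$. Gate $k$ lowers it by at most $4\theta_{k-1}^2$. To see this, suppose first that $\xi_k=0$ before the gate. Then the gate acts only if $r_k<0$, in which case $|r_k|\le2\theta_k$. If instead $\xi_k>0$, then $r_k$ was zero after the previous visit to this gate, and (3.2) gives $|r_k|\le2\theta_{k-1}$ now.

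We say that $k$ is *closed at time $n$* if $r_1=\dots=r_k=0$ after $n$ sweeps. This property persists. In the next sweep, the loops and gates with index below $k$ do not change $r$, loop $k$ makes $r_k\le0$, and gate $k$ resets it to zero.

*Step 4: induction.* Put $n_0:=0$ and $n_k:=16/\theta_k$ for $k\ge1$. We show, for $k=1,\dots,K$, that

(a) $\|r\|^2\ge3/4$ throughout the first $n_k$ sweeps;

(b) if $k<K$, then $k$ is closed at time $n_k$.

Assume (b) for all smaller indices. Among the first $n_k$ sweeps, loop $j$ and gate $j$ can lower $\|r\|$ in at most $n_{j+1}$ sweeps. For $j+1<k$ this holds because $j+1$ is closed at time $n_{j+1}$, and otherwise because $n_k\le n_{j+1}$. By (3.1), the total loss in $\|r\|^2$ is at most

$$\sum_{j=1}^K\frac{16}{\theta_{j+1}}\big(2\eta_j\theta_j+4\theta_{j-1}^2\big)\le32q+128q^2<\frac14.$$

This proves (a).

Suppose that $k<K$ and that (b) fails. Let $u_n$ and $v_n$ be the values of $r_k$ and $r_{k+1}$ after $n$ sweeps. For $n_{k-1}\le n\le n_k$, the coordinates below $k$ vanish and $u_n>0$. All sums below run over $n_{k-1}\le n<n_k$.

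The vector $(r_{k+2},\dots,r_{K+1})$ starts at zero. Only loop $k+1$ can increase its norm, and it does so by at most $2\theta_{k+1}$ per sweep. So this norm is at most $32q=1/8$ up to time $n_k$. By (a), $u_n+v_n\ge\frac{\sqrt3}2-\frac18>\frac12$ in the range of summation. Hence

$$\sum(u_n+v_n)>\frac{n_k-n_{k-1}}2>\frac7{\theta_k}.\tag{3.3}$$

On the other hand, in sweep $n+1$ the pair $(r_k,r_{k+1})$ enters loop $k$ as $(u_n',v_n)$, where $u_n/2\le u_n'\le u_n$. Since $u_{n+1}>0$, (3.2) gives $u_{n+1}\le u_n-\theta_kv_n/2$. Thus

$$\sum v_n\le\frac2{\theta_k}.\tag{3.4}$$

Finally, $r_{k+1}-\xi_{k+1}$ starts at zero, never exceeds one, and is changed only by loops $k$ and $k+1$. By (3.2), its increment in any sweep is at least $-4\theta_{k+1}$. For $n_{k-1}\le n<n_k$, its increment in sweep $n+1$ is at least $\theta_ku_n/4-4\theta_{k+1}$. Therefore

$$\sum u_n\le\frac4{\theta_k}(1+4\theta_{k+1}n_k)=\frac5{\theta_k}.\tag{3.5}$$

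Inequalities (3.4) and (3.5) contradict (3.3), which proves (b).

*Step 5: counting.* There are $6LK+4L+K\le2^{23}K^2$ columns. Given a large $m$, take $K:=\lfloor2^{-23/2}\sqrt m\rfloor$, and append copies of $e_0$ until there are $m$ columns. These copies have no effect, since $r_0=0$ when they are visited. Now $K+2\le\sqrt m$ and $n_K=2^{8K+36}\ge2^{\sqrt m/400}$, so (a) with $k=K$ completes the proof. □

**Remark 3.1** This problem has a solution of norm one. So (PLA) halves the residual within $4m$ iterations by (1.1). Algorithm 2.2 with $\rho=1$ does so within $16(m+1)^2$ sweeps, although it uses the same cyclic order. If the coordinates in Algorithm 3.1 are drawn independently and uniformly, then [9, Theorem 1] gives $\mathbb E\|Ax-b\|^2\le2m/(m+k)$ after $k$ updates, which is $1/4$ after the work of seven sweeps. Thus, with sign constraints, the gap between the cyclic and the random order is not bounded by any polynomial in $m$.

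### 3.2 The best approximation problem

Let $Q_1,\dots,Q_m\subset H_0$ be closed convex sets with nonempty intersection, and let $\bar v$ be the projection of $b$ onto this intersection. Dykstra's algorithm [21] starts from $v=b$ and $x_1=\dots=x_m=0$. In each sweep, for $i=1,\dots,m$, it performs

$$z:=v+x_i,\qquad v:=P_{Q_i}z,\qquad x_i:=z-v.$$

Let $v^n$ be the value of $v$ after $n$ sweeps.

**Theorem 3.2** *Suppose that $b-\bar v=\sum_i\bar x_i$, where $\bar x_i$ belongs to the normal cone of $Q_i$ at $\bar v$. Then there is a constant $c$, depending only on $m$, such that*

$$\|v^n-\bar v\|^2\le c\|\bar x\|^2n^{-\sin(\pi/m)},\qquad n\ge1.$$

*For every sufficiently large $m$, there is an instance with $m$ half-spaces and $\|\bar x\|=\|b-\bar v\|=1$ for which $\|v^n-\bar v\|\ge\sqrt3/2$ for all $n\le2^{\sqrt m/400}$.*

*Proof* By the duality in [22], Dykstra's algorithm is Algorithm 2.1 with $A_i=I$, $\rho=1$, $x^0=0$, and $g_i$ the support function of $Q_i$; moreover, $v^n=b-Ax^n$. The hypothesis gives $\bar v\in\partial g_i(\bar x_i)$ for all $i$, so $\bar x$ minimizes $F$. Since $\sqrt{1+\kappa^2}=1/\sin(\pi/m)$ for $\rho=1$, Theorem 2.1(i) proves the first assertion.

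For the second, take $Q_i:=\{v:\langle a_i,v\rangle\le0\}$, with the columns $a_i$ and the vector $b$ of Theorem 3.1. Then $g_i$ is the indicator function of the ray through $a_i$, so the iteration is Algorithm 3.1. Since $b$ is one of the $a_i$, we have $\bar v=0$, and we may take that one multiplier equal to $b$ and the others equal to zero. □

## 4 Numerical values of the exponents

**Example 4.1** Table 1 evaluates the two ends of (1.3), rounded outward. The entries come from the formulas, not from experiments. For comparison, the bounds for (PLA) and Algorithm 2.2 have exponent $2$ for every $m$.

**Table 1** Bounds for the worst-case exponent of (ACQA)

| $m$ | Lower, $\rho=1/2$ | Upper, $\rho=1/2$ | Lower, $\rho=1$ | Upper, $\rho=1$ |
|---|---|---|---|---|
| 3 | 2.009 | 2.019 | 2.080 | 2.155 |
| 4 | 2.027 | 2.055 | 2.224 | 2.415 |
| 10 | 2.235 | 2.433 | 3.395 | 4.237 |
| 100 | 8.566 | 11.654 | 23.522 | 32.837 |
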